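# A sharp $N^{2/3}$ bound for deterministic methods that combine fixed resolvents of $N$ mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Ceng and Song approximate a common solution of $N$ mixed equilibrium problems by an iteration that uses one convex combination of their resolvents per step. We determine how many such combinations are needed. Suppose that the Hilbert space is infinite-dimensional, each resolvent parameter is fixed, and a common solution lies within distance 1 of the starting point. For every fixed $\varepsilon\in(0,1)$, the best deterministic method, choosing its points and weights adaptively, needs $\Theta(N^{2/3})$ combinations in the worst case to reduce all $N$ residuals to $\varepsilon$. With $o(N^{2/3})$ combinations, its worst-case residual is asymptotically that of the starting point, even for affine monotone equations. In the same setting, constant weights require $\Omega(N)$ combinations, while a randomized method succeeds with high probability after $O(\sqrt N\log N)$.

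**MSC:** 47H09; 47J25; 90C33; 90C60

**Keywords:** mixed equilibrium problem; convex combination of resolvents; common fixed point; oracle complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. For $F:C\times C\to\mathbb R$, the mixed equilibrium problem asks for $x\in C$ with
$$F(x,y)+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is written $\mathrm{MEP}(F,\varphi)$. We impose the usual conditions, the first four for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous;
- (B) either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C$ such that $F(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

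**Proposition 1.1** (see [1] and [2, Proposition 1.2]) *Under these conditions, for $r>0$ and $x\in H$ there is exactly one $u=T_r^{(F,\varphi)}x\in C$ with*
$$F(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$
*The resolvent $T_r^{(F,\varphi)}$ is firmly nonexpansive, and its fixed point set is $\mathrm{MEP}(F,\varphi)$.*

In 2007, Takahashi and Takahashi [3] inserted one such resolvent, with $\varphi=0$, into the viscosity method. Wang *et al.* [4] later treated one mixed problem together with variational inequalities and countably many fixed point constraints. In 2014, Hu, Ceng and Song [2] passed to $N$ mixed problems by means of the scheme
$$\begin{cases}z_n=\sum_{m=1}^N\beta_{n,m}T_{r_{n,m}}^{(F_m,\varphi)}x_n,\\ y_n=\delta_nW_nGz_n+(1-\delta_n)z_n,\\ x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_n\mu B_3)W_nGy_n].\end{cases}\tag{1.2}$$
Here $\alpha_n,\delta_n\in[0,1]$, and $\beta_n=(\beta_{n,m})_m$ is a probability vector. The mappings $W_n$ and $G$ encode further constraints, while $f$ and $B_3$ select the limit. The bifunctions $F_m$ enter each step only through the single vector $z_n$. With prescribed weights, the scheme can need a number of steps proportional to $N$.

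**Example 1.1** Take $C=H=\mathbb R$, $\varphi=f=0$, $W_n=G=\mu B_3=I$ and $x_1=0$. Given $k$, choose $m$ with $\sum_{n\le k}\beta_{n,m}\le k/N$. Put $F_m(x,y)=(x-1)(y-x)$ and $F_l=0$ for $l\ne m$. The only common solution is 1. Induction gives $x_n\in[0,1]$ and $x_{n+1}\le x_n+\beta_{n,m}$, so $x_{k+1}\le k/N$.

The hypotheses of [2, Theorem 3.1] even allow $\beta_{n,m}=0$ for all $n$, and then $x_n\equiv0$. That theorem therefore needs a further condition, such as $\liminf_n\beta_{n,m}>0$. The weights are omitted in the estimate preceding its formula (3.24).

To ask how far (1.2) can be improved, we keep its first line and allow any rule in place of the other two. Fix $r_1,\dots,r_N>0$ and put
$$J_m=T_{r_m}^{(F_m,\varphi)},\qquad \rho(x)=\max_{1\le m\le N}\|x-J_mx\|.$$
Call a family of $N$ problems *admissible* if each satisfies (A1)-(A4) and (B), and they have a common solution $p$ with $\|p\|\le1$. The last condition normalizes the initial distance, and it implies $\rho(0)\le1$.

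A *deterministic $k$-step method* chooses, for $j=1,\dots,k$, a point $x_j\in H$ and a probability vector $\beta_j\in\mathbb R^N$. These may be arbitrary functions of the earlier answers. It then receives the answer
$$z_j=\sum_{m=1}^N\beta_{j,m}J_mx_j.\tag{1.3}$$
Finally, it outputs a point $x_{k+1}$ depending on $z_1,\dots,z_k$. It may know $C$, $\varphi$ and the $r_m$. Let $\mathcal E(k,N)$ be the infimum, over these methods, of the supremum of $\rho(x_{k+1})$ over admissible families.

For one mapping, Lieder [5] found the exact rate of Halpern's iteration [6], and Park and Ryu [7] proved that it is optimal. For $N$ mappings or functions, lower bounds usually concern queries to one component at a time. This is the setting of Woodworth and Srebro [8] for sums of convex functions, Carmon *et al.* [9] for maxima, and Zhou [10] for sums of monotone operators. Their bounds contain a term linear in $N$. They do not apply to (1.3), where one query involves every component.

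The closest work known to us is that of Kornowski and Shamir [11]. They prove a lower bound of order $\varepsilon^{-2/3}$, up to logarithms, for matrix games in which a query returns a convex combination of rows. Their oracle also returns the value of every individual constraint, and the number of constraints enters only logarithmically. In (1.3), a violated constraint has to be searched for. This leads to three questions.

**Question 1** Must a method based on (1.3) take a number of steps proportional to $N$?

**Question 2** If not, what is the least possible order of growth at a fixed accuracy?

**Question 3** Does the answer change if the weights are constant, or if randomization is allowed?

We prove that, when $\dim H=\infty$ and $k\ge1$,
$$\frac{N-12(k+1)}{N+24(k+1)^{3/2}}\le\mathcal E(k,N)\le\left(\frac{22N^{2/3}}{k}\right)^{3/10}.\tag{1.4}$$
Thus Question 1 has a negative answer, and the order in Question 2 is $N^{2/3}$, without logarithmic factors. Propositions 3.1 and 3.2 answer both parts of Question 3 affirmatively. The lower bound also applies to the larger problem of [2], whose additional constraints may be trivial.

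**Remark 1.1** Constructing a problem in response to the queries goes back to Nemirovsky and Yudin [12]. Shift operators serve as hard instances in [7], and perturbations that vanish on earlier weight vectors are used in [11]. The main additional ingredient here is Lemma 2.3, which we combine with the trace estimate of Lemma 2.4. The upper bounds use bisection from group testing [13] and the random signs of Alon, Matias and Szegedy [14].

## 2 Preliminaries

A mapping $J$ is firmly nonexpansive exactly when $2J-I$ is nonexpansive. If also $Jp=p$, then
$$\|x-Jx\|^2\le\langle x-Jx,x-p\rangle,\qquad\|Jx-p\|^2\le\|x-p\|^2-\|x-Jx\|^2.\tag{2.1}$$

**Lemma 2.1** (see [5]) *Let $J:H\to H$ be firmly nonexpansive, let $Jp=p$, and define*
$$v_{i+1}=\tfrac1{i+2}v_0+\tfrac{i+1}{i+2}(2J-I)v_i,\quad i\ge0.$$
*Then $\|v_i-Jv_i\|\le\|v_0-p\|/(i+1)$.*

Induction also gives $\|v_i-p\|\le\|v_0-p\|$.

**Lemma 2.2** *Let $V$ be a subspace of codimension one in a finite-dimensional space $V'$, and let $0\le L\le U$ be quadratic forms on $V'$. Let $Z$ be a non-surjective linear map from $V$ into a Euclidean space, with*
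$$L(u)\le\|Zu\|^2\le U(u),\quad\forall u\in V.$$
*Then $Z$ has a linear extension to $V'$ satisfying the same inequalities.*

*Proof* For any quadratic form $Q\ge0$ on $V'$, some $u_Q\notin V$ is $Q$-orthogonal to $V$. To obtain it, take $u_0\notin V$ and subtract a minimizer of $Q(u_0-\cdot)$ on $V$.

Let $\Pi$ be the projection onto $V$ along $u_{U-L}$. Then $(U-L)(\Pi u)\le(U-L)(u)$. Hence the form
$$Q(u)=L(u)+\|Z\Pi u\|^2-L(\Pi u)$$
satisfies $L\le Q\le U$ on $V'$, and it equals $\|Zu\|^2$ on $V$. Extend $Z$ by sending $u_Q$ to a vector of length $Q(u_Q)^{1/2}$ orthogonal to $Z(V)$. Then $\|Zu\|^2=Q(u)$ on $V'$. □

The next lemma answers a sequence of weight vectors as they arrive. In the end, the answers are combinations of uniformly short vectors, and most of the weights can be recovered from them by a contraction.

**Lemma 2.3** *Let $\theta>0$ and let $E_0$ be a Euclidean space of dimension $k$. To every sequence $\beta_1,\dots,\beta_k\in\mathbb R^N$ one can assign $y_1,\dots,y_k\in E_0$, with $y_j$ depending only on $\beta_1,\dots,\beta_j$, so that the following holds. There are a set $\Lambda\subset\{1,\dots,N\}$ with $|\Lambda|\ge N-2k/\theta$ and vectors $d_1,\dots,d_N$, $\xi_m$ $(m\in\Lambda)$ in $E_0$ such that*

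- (a) *$\|d_l\|^2\le\theta$ for all $l$, and $y_j=\sum_l\beta_{j,l}d_l$ for all $j$;*
- (b) *$\langle\xi_m,y_j\rangle=\beta_{j,m}$ for all $m\in\Lambda$ and all $j$;*
- (c) *$\sum_{m\in\Lambda}\langle\xi_m,y\rangle^2\le\|y\|^2$ for all $y\in E_0$.*

*Proof* Let $\iota_1,\dots,\iota_N$ be the standard basis of $\mathbb R^N$, and put $V_j=\operatorname{span}\{\beta_1,\dots,\beta_j\}$. We construct forms
$$U_j(u)=\frac\theta2\|u\|^2+\sum_{i\le j}\langle\sigma_i,u\rangle^2,\qquad\|\sigma_i\|\le1,$$
with $U_j(\iota_l)\le\theta$ for every $l$. Write $\Lambda_j=\{l:U_j(\iota_l)<\theta\}$. At the same time we extend a linear map $Z:V_j\to E_0$, keeping
$$\sum_{l\in\Lambda_j}u_l^2\le\|Zu\|^2\le U_j(u),\quad\forall u\in V_j.\tag{2.2}$$
The answer at stage $j$ is $y_j=Z\beta_j$.

There is nothing to prove for $j=0$. If $V_j=V_{j-1}$, take $\sigma_j=0$. Otherwise, for $\omega\in[0,1]^N$ supported in $\Lambda_{j-1}$, consider
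$$L_\omega(u)=\sum_l\omega_lu_l^2.$$
By (2.2), $L_\omega\le U_{j-1}$ on $V_{j-1}$, which has codimension one in $V_j$. So on $V_j$ at most one eigenvalue of $L_\omega$ relative to $U_{j-1}$, counted with multiplicity, exceeds 1.

If none does, put $\sigma(\omega)=0$. If $\nu>1$ is such an eigenvalue, take an eigenvector $v\in V_j$ with $L_\omega(v)=1$, and put
$$\sigma(\omega)=\sqrt{1-1/\nu}\,(\omega_lv_l)_l.$$
In both cases $\|\sigma(\omega)\|\le1$, and
$$L_\omega(u)\le U_{j-1}(u)+\langle\sigma(\omega),u\rangle^2,\quad\forall u\in V_j.\tag{2.3}$$
To check (2.3) in the second case, write $u=tv+v'$ with $v'$ orthogonal to $v$ for both forms. The left side is $t^2+L_\omega(v')$, the right side is $t^2+U_{j-1}(v')$, and $L_\omega(v')\le U_{j-1}(v')$.

Each $\sigma(\omega)_l^2$ is continuous in $\omega$. Indeed, where the largest eigenvalue $\nu$ exceeds 1 it is simple, so $v$ is locally continuous up to sign. At the boundary of that region, use $\|\sigma(\omega)\|^2\le1-1/\nu$.

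Put $h_l=\theta-U_{j-1}(\iota_l)$. By Brouwer's theorem, the map
$$\omega\mapsto\bigl(P_{[0,1]}(\omega_l+h_l-\sigma(\omega)_l^2)\bigr)_{l\in\Lambda_{j-1}}$$
has a fixed point in $[0,1]^{\Lambda_{j-1}}$. At this point, $\sigma(\omega)_l^2>h_l$ would force $\omega_l=0$ and hence $\sigma(\omega)_l=0$, a contradiction. Also, $\sigma(\omega)_l^2<h_l$ forces $\omega_l=1$.

Take $\sigma_j=\sigma(\omega)$. Then $U_j(\iota_l)\le\theta$ for all $l$, and $\omega_l=1$ on $\Lambda_j\subset\Lambda_{j-1}$. By (2.3), $\sum_{l\in\Lambda_j}u_l^2\le U_j(u)$ on $V_j$. The inequalities (2.2) with index $j$ already hold on $V_{j-1}$, so Lemma 2.2 provides the required extension of $Z$.

Finally, put $\Lambda=\Lambda_k$. Every $l\notin\Lambda$ satisfies $\sum_i\sigma_{i,l}^2=\theta/2$, so there are at most $2k/\theta$ such indices. Let $\Pi$ be the $U_k$-orthogonal projection of $\mathbb R^N$ onto $V_k$, and put $d_l=Z\Pi\iota_l$. Then $\|d_l\|^2\le U_k(\iota_l)\le\theta$, and (a) follows.

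By (2.2), the map $Zu\mapsto(u_m)_{m\in\Lambda}$ is well defined on $Z(V_k)$ and has norm at most 1. Extend it by zero on the orthogonal complement, and let $\xi_m$ represent its $m$th coordinate. This gives (b) and (c). □

For the last lemma, let $E\subset H$ be a subspace of dimension $n$, and let $x_1,\dots,x_n\in H$ span $Y$. Denote their Gram-Schmidt vectors by $\hat x_j$, with $\hat x_j=0$ if $x_j$ lies in the span of its predecessors. Let $g_1,\dots,g_n,w$ be orthonormal vectors such that
$$g_j\perp E,x_1,\dots,x_j,\qquad w\perp E+Y.\tag{2.4}$$
Define
$$Sx=\sum_{j=1}^n\langle x,\hat x_j\rangle g_j.\tag{2.5}$$
Then $S^*S=P_Y$, and the range of $S$ is orthogonal to $E\oplus\mathbb Rw$. The vector $Sx_j$ depends only on $x_1,\dots,x_j$ and $g_1,\dots,g_j$.

**Lemma 2.4** *The inverse $R=(I-S)^{-1}$ exists and has the following properties.*

- (a) *$Rw=w$, $R(E)\perp w$, and $\|Rv\|\ge\|v\|$ for $v\in E$.*
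- (b) *$\operatorname{tr}(RP_ER^*)\le2n$.*
- (c) *Let $b,v\in E\oplus\mathbb Rw$ satisfy $\langle v,w\rangle\ne0$ and $\|b\|^2\le2\langle b,v\rangle$. Then some affine nonexpansive $T:H\to H$ fixes $Rv$ and satisfies $Tx=Sx+b$ on $Y$.*

*Proof* By (2.4), $Sg_j\in\operatorname{span}\{g_i:i>j\}$. Thus $S$ is nilpotent and $R$ exists. Part (a) follows from $Sw=0$ and the orthogonal decomposition $Rv=v+SRv$.

The space $X=E\oplus\operatorname{span}\{g_1,\dots,g_n\}$ has dimension $2n$ and is invariant under $S$. To prove (b), regard all operators as acting on $X$. Since $\|S\|\le1$ and its range is orthogonal to $E$, we have $P_E\le I-SS^*$. Using $RS=R-I$, we get
$$RP_ER^*\le RR^*-(R-I)(R^*-I)=R+R^*-I.$$
Nilpotency gives $\operatorname{tr}R=2n$, which proves (b).

For (c), put $p=Rv=v+Sp$. Then $\langle p,w\rangle\ne0$, so $p\notin Y$. For $x\in Y$,
$$\langle Sx,p\rangle=\langle Sx,Sp\rangle=\langle x,p\rangle,\qquad\langle Sx,b\rangle=0,\qquad\langle b,p\rangle=\langle b,v\rangle.$$
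Consequently, for $t\in\mathbb R$,
$$\|Sx+t(p-b)\|^2=\|x+tp\|^2+t^2\bigl(\|b\|^2-2\langle b,v\rangle\bigr)\le\|x+tp\|^2.$$
Define $M(x+tp)=Sx+t(p-b)$, and let $M$ vanish on $(Y+\mathbb Rp)^\perp$. Then $\|M\|\le1$, and $Tx=Mx+b$ has the stated properties. □

## 3 Main results

We first prove the lower bound and then give a method of matching order in $N$.

**Theorem 3.1** *Let $N\ge1$, $k\ge0$ and $\dim H\ge3k+4$, and fix $r_1,\dots,r_N>0$. Every deterministic $k$-step method satisfies*
$$\sup\rho(x_{k+1})\ge\frac{N-12(k+1)}{N+24(k+1)^{3/2}}.$$
*The supremum may be restricted to admissible families with $C=H$, $\varphi=0$ and $F_l(x,y)=\langle A_lx,y-x\rangle$, where each $A_l$ is continuous, affine and monotone.*

*Proof* Put $n=k+1$. We may assume $N>12n$. Fix $\lambda\in(0,1/2)$ and set
$$\theta=\frac{4n}N,\quad s=n^{-1/4},\quad t=\frac2{(1+\theta)^2},\quad a=\sqrt{s^2\theta+4\theta^2},\quad\kappa=\frac1{1+6\theta\sqrt n}.$$
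Choose a subspace $E=E_0\oplus\mathbb Re$ of $H$, where $\dim E_0=k$ and $e$ is a unit vector orthogonal to $E_0$. The argument has five steps.

*Step 1. We answer the queries.* On receiving $(x_j,\beta_j)$, choose $g_j$ as in (2.4), obtain $y_j\in E_0$ from Lemma 2.3, and return
$$z_j=(1-\lambda)x_j+\lambda\bigl(Sx_j+\kappa(ae+sy_j)\bigr).\tag{3.1}$$
Every term is determined at this stage. After the method outputs $x_n$, choose $g_n$ and $w$ as in (2.4). These choices are possible because $\dim H\ge3n+1$. Let $\Lambda$, $d_l$, $\xi_m$ and $R$ be given by Lemmas 2.3 and 2.4.

*Step 2. We select the problem that will remain unsolved.* Lemma 2.3(c) says that $\sum_{m\in\Lambda}\xi_m\otimes\xi_m\le P_{E_0}\le P_E$. Lemma 2.4(b) therefore gives
$$\sum_{m\in\Lambda}\|R\xi_m\|^2\le2n.$$
Since $|\Lambda|\ge N/2$, we can fix $m\in\Lambda$ with
$$\|\xi_m\|^2\le\|R\xi_m\|^2\le\theta.\tag{3.2}$$
For $1\le l\le N$, put $c_l=\mathbf 1_{l=m}-\langle\xi_m,d_l\rangle$. Lemma 2.3(a), (b) and (3.2) yield
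$$|c_l-\mathbf 1_{l=m}|\le\theta,\qquad\sum_l\beta_{j,l}c_l=0\quad(1\le j\le k).\tag{3.3}$$

*Step 3. We construct mappings with a common fixed point in the unit ball.* Put
$$b_l=\kappa(ae+sd_l+tc_lw),\qquad v=\kappa\Bigl(ae+\frac ts\xi_m+w\Bigr),\qquad p=Rv.$$
The definition of $c_l$ gives
$$\langle b_l,v\rangle=\kappa^2(a^2+t\mathbf 1_{l=m}).$$
We also have
$$\|b_l\|^2\le\kappa^2(a^2+s^2\theta+t^2c_l^2).$$
If $l\ne m$, then $t^2c_l^2\le4\theta^2$. If $l=m$, then $t^2c_l^2\le t^2(1+\theta)^2=2t$. In either case, $\|b_l\|^2\le2\langle b_l,v\rangle$. By Lemma 2.4(c), there are affine nonexpansive mappings $T_l$ with
$$T_lp=p,\qquad T_lx_j=Sx_j+b_l\quad(1\le j\le n).\tag{3.4}$$
Lemma 2.4(b) implies $\|Re\|^2\le2n$. Hence, by Lemma 2.4(a) and (3.2),
$$\begin{aligned}\kappa^{-2}\|p\|^2&=1+\Bigl\|aRe+\frac tsR\xi_m\Bigr\|^2\le1+4na^2+\frac{8\theta}{s^2}\\&=1+12\theta\sqrt n+16\theta^2n\le(1+6\theta\sqrt n)^2.\end{aligned}$$
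Thus $\|p\|\le1$.

*Step 4. We pass to equilibrium problems.* The mapping $J_l=(1-\lambda)I+\lambda T_l$ is firmly nonexpansive. Its linear part has a bounded inverse because $\lambda<1-\lambda$. Therefore
$$A_l=r_l^{-1}(J_l^{-1}-I)$$
is continuous, affine and monotone, and $A_lp=0$.

Take $C=H$, $\varphi=0$ and $F_l(x,y)=\langle A_lx,y-x\rangle$. Conditions (A1)-(A4) are immediate. Condition (B) holds with $y=p$, since $F_l(z,p)\le0$ and $\langle p-z,z-x\rangle<0$ for large $\|z\|$. The family is thus admissible, and its resolvents are $(I+r_lA_l)^{-1}=J_l$.

*Step 5. We verify the answers and estimate the residual.* By Lemma 2.3(a) and (3.3),
$$\sum_l\beta_{j,l}b_l=\kappa(ae+sy_j),\quad1\le j\le k.$$
Together with (3.4), this shows that (3.1) equals $\sum_l\beta_{j,l}J_lx_j$. Since the method is deterministic, on this family it makes the same queries and outputs $x_n$. Both $x_n$ and $Sx_n$ are orthogonal to $w$, so
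$$\rho(x_n)\ge\langle J_mx_n-x_n,w\rangle=\lambda\kappa tc_m\ge2\lambda\kappa\frac{1-\theta}{(1+\theta)^2}\ge2\lambda\kappa(1-3\theta).$$
The last expression is $2\lambda(N-12n)/(N+24n^{3/2})$. As $\lambda<1/2$ was arbitrary, the theorem follows. □

**Theorem 3.2** *Let $H$ be any real Hilbert space, and let $0<\varepsilon<1$. There is a deterministic method which, for every admissible family, finds $x$ with $\rho(x)\le\varepsilon$ using at most $22N^{2/3}\varepsilon^{-10/3}$ queries (1.3).*

*Proof* Let $p$ be a common solution with $\|p\|\le1$. Put $q=(N/\varepsilon^2)^{2/3}$ and $h=\lceil4q\rceil$. The method works in rounds. Each round starts from a point $y$ with $\|y-p\|\le1$, and initially $y=0$.

*Step 1. We reduce the sum of squared residuals.* Apply $h-1$ steps of Lemma 2.1 to $J=N^{-1}\sum_mJ_m$, starting from $y$. Call the result $x$, and write $a_m=x-J_mx$. Then $\|x-p\|\le\|y-p\|$, and (2.1) gives
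$$\sum_m\|a_m\|^2\le N\langle x-Jx,x-p\rangle\le\frac Nh.\tag{3.5}$$

*Step 2. We search for a large residual.* For a nonempty index set $Q$, one query with equal weights on $Q$ determines $a_Q=\sum_{l\in Q}a_l$. Call $Q$ *positive* if $\|a_Q\|>\varepsilon^2$. By (2.1),
$$\|a_Q\|\ge\langle a_Q,x-p\rangle\ge\sum_{l\in Q}\|a_l\|^2.$$
Hence every set containing an index $m$ with $\|a_m\|>\varepsilon$ is positive.

For $0\le i\le\lceil\log_2N\rceil$, the *blocks of level $i$* are the nonempty sets
$$\{1,\dots,N\}\cap(\nu2^i,(\nu+1)2^i],\quad\nu=0,1,\dots.$$
Test the single block of highest level. Whenever a tested block of level $i\ge1$ is positive, test its at most two subblocks of level $i-1$. This search reaches every singleton $\{m\}$ with $\|a_m\|>\varepsilon$.

If it finds no such index, output $x$. Otherwise choose one, and start the next round from $y=J_mx$, which is already known.

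*Step 3. We count the queries.* By the Cauchy-Schwarz inequality, a positive block of level $i$ satisfies $\sum_{l\in Q}\|a_l\|^2>2^{-i}\varepsilon^4$. The blocks of level $i$ are disjoint, and there are at most $2N2^{-i}$ of them. By (3.5), the total number of positive blocks is at most
$$\sum_i\min\Bigl\{\frac{2N}{2^i},\frac{2^iN}{h\varepsilon^4}\Bigr\}\le4\Bigl(\frac{2N^2}{h\varepsilon^4}\Bigr)^{1/2}\le3q.$$
Here we summed a geometric series on each side of the point where the two terms agree. A round therefore uses at most $(h-1)+1+6q\le11q$ queries.

By (2.1), each round except the last decreases $\|y-p\|^2$ by more than $\varepsilon^2$. There are thus at most $1+\varepsilon^{-2}\le2\varepsilon^{-2}$ rounds, and at most $22q\varepsilon^{-2}$ queries in all. □

The two theorems give (1.4). Let $K_N(\varepsilon)$ be the least $k$ for which a deterministic $k$-step method guarantees $\rho(x_{k+1})\le\varepsilon$ on all admissible families.

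**Corollary 3.1** *Let $\dim H=\infty$ and $0<\varepsilon<1$. Then*
$$\Bigl(\frac{1-\varepsilon}{36}\Bigr)^{2/3}N^{2/3}-1\le K_N(\varepsilon)\le22\varepsilon^{-10/3}N^{2/3}.$$
*Moreover, as $N\to\infty$, we have $\mathcal E(k_N,N)\to1$ if $k_N/N^{2/3}\to0$, and $\mathcal E(k_N,N)\to0$ if $k_N/N^{2/3}\to\infty$.*

*Proof* With $n=K_N(\varepsilon)+1$, Theorem 3.1 gives $(1-\varepsilon)N\le12n+24\varepsilon n^{3/2}\le36n^{3/2}$. The remaining assertions follow from Theorem 3.2, (1.4) and $\rho(0)\le1$. □

The next result shows that sublinear growth requires the weights to vary.

**Proposition 3.1** *Let $\dim H\ge3k+4$. A deterministic $k$-step method that uses one fixed weight vector $\beta$ has worst-case residual at least*
$$\frac{1-1/N}{\sqrt{1+16(k+1)/N}}.$$
*In particular, when $\dim H=\infty$, it needs $\Omega(N)$ steps for each fixed $\varepsilon\in(0,1)$.*

*Proof* Keep $n$, $\lambda$, $E$ and $e$ from the proof of Theorem 3.1, but put $a=\sqrt{8/N}$ and $\kappa=(1+16n/N)^{-1/2}$. Answer by (3.1) with $y_j=0$. Choose an index $m$ whose weight $\pi$ is at most $1/N$, and put
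$$c_l=\mathbf 1_{l=m}-\pi,\qquad b_l=\kappa(ae+2c_lw),\qquad v=\kappa(ae+w).$$
Since $4c_l(c_l-1)\le4\pi(1+\pi)\le a^2$, we have $\|b_l\|^2\le2\langle b_l,v\rangle$. Also $\|Rv\|^2\le\kappa^2(1+2na^2)=1$, and the $\beta$-average of the $c_l$ is zero. Lemma 2.4(c) and Steps 4 and 5 of that proof give an admissible family with these answers and $\rho(x_n)\ge2\lambda\kappa(1-\pi)$. Let $\lambda\uparrow1/2$. □

Nor can determinism be removed from Theorem 3.1.

**Proposition 3.2** *For fixed $\varepsilon\in(0,1)$ and $N\ge2$, there is a randomized method which, on each admissible family and with probability at least $1-1/N$, finds $x$ with $\rho(x)\le\varepsilon$ using $O(\sqrt N\log N)$ queries.*

*Proof* In the method of Theorem 3.2, take $h=\lceil\sqrt N\log N\rceil$ and change the test of a block $Q$ as follows. Form $\ell=\lceil32\log(8N^2/\varepsilon^2)\rceil$ sums $\sum_{l\in Q}\pm a_l$ with independent uniform signs. Each costs at most two queries. Declare $Q$ positive if at least $\ell/4$ of the sums have norm greater than $\varepsilon$.

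If $Q$ contains $m$ with $\|a_m\|>\varepsilon$, each sum exceeds $\varepsilon$ in norm with probability at least $1/2$, because $\max_\pm\|u\pm a_m\|\ge\|a_m\|$ for every $u$. If $\sum_{l\in Q}\|a_l\|^2\le\varepsilon^2/8$, this probability is at most $1/8$, by Markov's inequality. By Hoeffding's inequality, a block of the first kind is declared negative, or one of the second kind positive, with probability at most $e^{-\ell/32}$.

Testing a singleton still reveals its residual exactly. So there are at most $2\varepsilon^{-2}$ rounds, each with fewer than $4N$ tests. With probability at least $1-1/N$, neither kind of error occurs. The output is then correct, and by (3.5) each round declares at most $8N/(h\varepsilon^2)$ blocks positive on each level. A round costs
$$O\Bigl(h+\ell+\frac{\ell N\log N}{h\varepsilon^2}\Bigr)=O(\sqrt N\log N)$$
queries, with constants depending on $\varepsilon$. □

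**Remark 3.1** Theorem 3.1 separates equilibrium problems from minimization problems. Suppose that $F_m(x,y)=\psi_m(y)-\psi_m(x)$ for every $m$. Then $I-J_m$ is the 1-Lipschitz gradient of a convex Moreau envelope $\Psi_m$, which is minimized at $p$. A query with equal weights gives the gradient of $\Psi=N^{-1}\sum_m\Psi_m$, and
$$\rho(x)^2\le2N\bigl(\Psi(x)-\Psi(p)\bigr).$$
Nesterov's method [15] makes the difference on the right $O(k^{-2})$ in $k$ steps. Thus $O(\sqrt N/\varepsilon)$ queries suffice for this subclass.

**Remark 3.2** The upper bounds use only firm nonexpansiveness. Hence (1.4) also holds for arbitrary firmly nonexpansive self-mappings of $H$ with a common fixed point in the unit ball. We have not determined the optimal dependence on $\varepsilon$, the optimal randomized exponent, or the effect of letting the resolvent parameters change between queries.

## References

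1. Ceng, LC, Yao, JC: A hybrid iterative scheme for mixed equilibrium problems and fixed point problems. J. Comput. Appl. Math. **214**, 186-201 (2008)
2. Hu, HY, Ceng, LC, Song, YL: General iterative algorithms for mixed equilibrium problems, a general system of generalized equilibria and fixed point problems. J. Inequal. Appl. **2014**, 470 (2014)
3. Takahashi, S, Takahashi, W: Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. J. Math. Anal. Appl. **331**, 506-515 (2007)
4. Wang, XJ, Ceng, LC, Hu, HY, Li, SX: General iterative algorithms for mixed equilibrium problems, variational inequalities and fixed point problems. Fixed Point Theory Appl. **2014**, 80 (2014)
5. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
6. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
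7. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning (2022)
8. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems, vol. 29 (2016)
9. Carmon, Y, Jambulapati, A, Jin, Y, Sidford, A: Thinking inside the ball: near-optimal minimization of the maximal loss. In: Conference on Learning Theory (2021). arXiv:2105.01778
10. Zhou, Q: Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038 (2026)
11. Kornowski, G, Shamir, O: The oracle complexity of simplex-based matrix games. arXiv:2412.06990
12. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
13. Du, DZ, Hwang, FK: Combinatorial Group Testing and Its Applications, 2nd edn. World Scientific, Singapore (2000)
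14. Alon, N, Matias, Y, Szegedy, M: The space complexity of approximating the frequency moments. J. Comput. Syst. Sci. **58**, 137-147 (1999)
15. Nesterov, YE: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372-376 (1983)
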